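\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1]{\par\smallskip\noindent\textbf{#1: }}{\hfill$\square$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Elementary Proof of the Convergence Rates of the Nearest Neighbor Ratio Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest neighbor ratio estimator of Noshad, Moon, Yasaei Sekeh and Hero recovers the R\'enyi divergence between two densities by counting how many of the $k$ nearest neighbors of a point come from each sample. For $\gamma$-H\"older densities in dimension $d$, its bias is $O((k/N)^{\gamma/d}+1/k)$ and its variance is $O(1/N)$. We give a short proof of these bounds. The main observation is that deleting one sample point shifts every rank by at most one, and that this determines the expected count to within an additive error of $1$. The proof needs no Poissonization, no asymptotics for nearest neighbor distances and no separate treatment of the boundary. It works for every $k$, every norm and every compact support. The same tools give the $O(1/N)$ mean squared error of the weighted ensemble estimator.
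\end{abstract}

\section{Introduction}

R\'enyi divergences and f-divergences depend on two densities through an average of a function of their ratio. One can estimate them by first estimating each density, or directly from a graph built on the samples. The nearest neighbor ratio (NNR) estimator of Noshad et al.\ \cite{nnr} is of the second kind. It pools $N$ points from one density with $M$ points from the other, and reads the density ratio off the composition of $k$-nearest neighbor ($k$-NN) sets. The main theorem of \cite{nnr} bounds the bias by $O((k/N)^{\gamma/d})+O(1/k)$. Together with a variance bound, it gives a mean squared error (MSE) of order $N^{-2\gamma/(\gamma+d)}$.

The difficulty is that the sample sizes are fixed and the $k$-NN ball is random, so the labels of the neighbors are dependent. The argument of \cite{nnr} starts from estimates for $k$-NN distances in \cite{sricharan}, with interior and boundary points treated separately. It then computes label probabilities by a limit over shrinking balls, replaces $k$ by a Poisson variable, and returns to fixed $k$ by the complex-analytic de-Poissonization theorem of \cite{depoisson}.

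In this work we avoid the joint law of the labels altogether. A second-order Taylor expansion needs only the mean of the count and its concentration. We get the mean by deleting one point, and the concentration by comparing the $k$-NN ball with one deterministic ball. A covering argument controls the radii. The only outside results used are the inequalities of Bernstein and of Efron and Stein. We also bypass two steps that are not justified in \cite{nnr}: its equation (21) applies the variance bound for the whole average to a single summand, and its variance proof treats the increments at different points as uncorrelated.

We know of no other proof of these rates for the NNR estimator. The analysis of the Henze--Penrose divergence in \cite{meta} quotes the label probabilities from \cite{nnr}, and \cite{bench} changes the estimator by using balls of fixed radius. Rates for other divergence estimators are proved in \cite{singh,berrett}, which use $k$-NN distances, and in \cite{holzmann}, which uses local polynomials.

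Several of our ingredients are classical. The covering argument is Stone's cone lemma \cite{stone}, and deterministic bounds on sums of powers of the radii appear in \cite{liitiainen}. The comparison with a deterministic ball comes from consistency proofs for $k$-NN regression \cite{dgkl}. Cones are combined with the Efron--Stein inequality in \cite{biau,singh}, and the ensemble weights come from \cite{moon}. Our estimate of the mean count is an approximate Wald identity for two samples of fixed size; see \cite{last} for exact identities of this type for Poisson processes. Our contribution is this estimate and the short proof that it permits.

\section{The estimator and its convergence rates}

This section fixes the assumptions and states the three theorems of \cite{nnr}. Equip $\R^d$ with any norm. Let $f_1,f_2$ be densities with a common compact support $\cM$, on which $0<C_L\le f_j\le C_U$ and
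\[
|f_j(x)-f_j(y)|\le G_f\|x-y\|^\gamma,\qquad j=1,2,
\]
for some $0<\gamma\le1$. Boundedness of the support is used in the appendix of \cite{nnr} and is listed among the assumptions in \cite{meta}; see also Section~\ref{sec:ex}.

Let $g:[0,\infty)\to\R$ be $C^2$ on $(0,\infty)$, and suppose that $|g(x)|\le C(x^b+x^{-b})$ there for some $b\ge0$. Put
\[
J_g:=\int_{\cM} g(f_1/f_2)\,f_2 .
\]
For $g(x)=x^\alpha$, with $\alpha>0$ and $\alpha\neq1$, we write $J_\alpha$. The R\'enyi divergence is $D_\alpha:=(\alpha-1)^{-1}\log J_\alpha$.

\smallskip\noindent\textbf{The NNR estimator \cite{nnr}:}
Take independent i.i.d.\ samples $X=\{X_1,\dots,X_N\}$ from $f_1$ and $Y=\{Y_1,\dots,Y_M\}$ from $f_2$, where $M\ge2$ and $\eta:=M/N$ is fixed. Let $Z:=X\cup Y$ and $1\le k\le n:=N+M-1$. Write $Q_k(Y_i)$ for the set of the $k$ points of $Z\setminus\{Y_i\}$ nearest to $Y_i$, and $\rho_k(Y_i)$ for the distance to the farthest of them. Ties have probability zero. Suppose that $N_i$ of these points lie in $X$ and $M_i=k-N_i$ lie in $Y$. Define
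\[
\widehat J_g:=\frac1M\sum_{i=1}^M g\Big(\frac{\eta N_i}{M_i+1}\Big),
\qquad \widehat D_\alpha:=\psi(\widehat J_\alpha),
\]
where, for a fixed truncation level $U\ge0$,
\[
\psi(u):=\min\Big\{\max\Big\{\frac{\log u}{\alpha-1},\,0\Big\},\,U\Big\}
\]
and $\psi(0)$ is defined by continuity.

\smallskip
Constants, written $C$ or implied by $O(\cdot)$, never depend on $N$, on $k$ or on a point of $\cM$.

\begin{theorem}\label{thm:bias}
If $U\ge D_\alpha$, then
\[
\big|\E\widehat D_\alpha-D_\alpha\big|\le C\Big(\frac kN\Big)^{\gamma/d}+\frac Ck .
\]
The same bound holds for $|\E\widehat J_g-J_g|$.
\end{theorem}

\begin{theorem}\label{thm:var}
The variances $\V[\widehat D_\alpha]$ and $\V[\widehat J_g]$ are $O(1/N)$.
\end{theorem}

Taking $k\asymp N^{\gamma/(\gamma+d)}$ gives the MSE rate $O(N^{-2\gamma/(\gamma+d)})$.

\begin{remark}\label{rem:cap}
The condition $U\ge D_\alpha$ is necessary, since $\widehat D_\alpha\le U$. From $J_\alpha=\int(f_1/f_2)^{\alpha-1}f_1$ we get $D_\alpha\le\log(C_U/C_L)$, with strict inequality unless $f_1=f_2$. The level $U_0=|1-\alpha|^{-1}\log(C_U/C_L)$ chosen in \cite{nnr} therefore meets the condition whenever $\alpha\le2$. For $\alpha>2$ it can fail (Section~\ref{sec:ex}), but $U=\log(C_U/C_L)$ always works.
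\end{remark}

\begin{remark}\label{rem:f}
If $g$ is convex and $g(1)=0$, then $J_g\ge0$ is an f-divergence. Both theorems then hold for the estimator $\max\{\widehat J_g,0\}$: in the proofs, take $\psi(u)=\max\{u,0\}$. This covers smooth Lipschitz $g$ as well as $g(x)=x\log x$.
\end{remark}

Smoother densities allow a faster rate. Assume now that $f_1,f_2$ are $C^d$ on $\cM$, in the sense that they agree there with $C^d$ functions on $\R^d$, and that their derivatives of orders $1,\dots,d$ vanish on $\partial\cM$. Fix a finite set $\mathcal L$ of more than $d$ positive numbers. Let $\widehat D_{k(l)}$ denote $\widehat D_\alpha$ computed with $k(l):=\lfloor l\sqrt N\rfloor$ neighbors.

\begin{theorem}\label{thm:ens}
Under these further assumptions, suppose that $U>D_\alpha$ or $f_1=f_2$. Let $w$ be any fixed solution of
\[
\sum_{l\in\mathcal L}w(l)=1,\qquad \sum_{l\in\mathcal L}w(l)\,l^{i/d}=0\quad(1\le i\le d),
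\]
for instance the one of least Euclidean norm. Then $\sum_l w(l)\widehat D_{k(l)}$ has MSE $O(1/N)$.
\end{theorem}

\section{Proof}

Here we deduce Theorem~\ref{thm:bias} from three lemmas, whose short proofs are in Appendix A. Appendix B proves Theorem~\ref{thm:ens}. Appendix C derives Theorem~\ref{thm:var} directly from Lemmas \ref{lem:conc} and~\ref{lem:cone}.

We first pass from ratios to proportions. Put
\[
S_i:=\frac{N_i}{k+1},\qquad G(s):=g\Big(\frac{\eta s}{1-s}\Big),
\]
so that $\widehat J_g=M^{-1}\sum_iG(S_i)$. For $1\le j\le k$, the number $\eta j/(k+1-j)$ lies in $[\eta/k,\eta k]$. Hence
\begin{equation}\label{eq:growth}
|G(j/(k+1))|\le Ck^b,\qquad j=0,\dots,k.
\end{equation}

We condition on $Y_1=y$, indicate this by a subscript $y$, and abbreviate $Q_k=Q_k(Y_1)$ and $\rho_k=\rho_k(Y_1)$. The other $n$ points are independent. Their intensities are
\[
\lambda_X:=Nf_1,\quad \lambda_Y:=(M-1)f_2,\quad \lambda:=\lambda_X+\lambda_Y .
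\]
On $\cM$, the local share of $X$ is $p:=\lambda_X/\lambda$. Since $(M-1)/N\in[\eta/2,\eta]$, the function $p$ is $\gamma$-H\"older uniformly in $N$, and $4\delta\le p\le1-4\delta$ for a constant $\delta>0$. On $I:=[\delta,1-\delta]$ the functions $G$, $G'$ and $G''$ are bounded. Moreover,
\begin{equation}\label{eq:target}
G(p)=g\Big(\frac{M}{M-1}\,\frac{f_1}{f_2}\Big)=g\Big(\frac{f_1}{f_2}\Big)+O\Big(\frac1M\Big).
\end{equation}

We compare $S_1$ with the mean value of $p$ over the neighbors,
\[
\pi(y):=\frac1k\,\E_y\sum_{z\in Q_k}p(z)\ \in I .
\]

\begin{lemma}\label{lem:mean}
$|\E_yN_1-k\pi(y)|\le1$.
\end{lemma}

\begin{lemma}\label{lem:conc}
$\V_y[N_1]\le4k$ and $\Pr_y(S_1\notin I)\le4e^{-\delta^2k/12}$.
\end{lemma}

These lemmas give $|\E_yS_1-\pi|\le2/k$ and $\E_y(S_1-\pi)^2\le8/k$. By Taylor's formula on $I$ and by \eqref{eq:growth} outside $I$,
\begin{multline*}
|G(S_1)-G(\pi)-G'(\pi)(S_1-\pi)|\\
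\le C(S_1-\pi)^2+Ck^b\,\one\{S_1\notin I\}.
\end{multline*}
Taking expectations, we obtain
\begin{equation}\label{eq:key}
\E_yG(S_1)=G(\pi(y))+O(1/k).
\end{equation}

So far neither the smoothness of the densities nor the dimension has played a role. They enter when we replace $\pi(y)$ by $p(y)$.

\begin{lemma}\label{lem:cone}
There is a constant $\kappa$, depending only on the normed space, such that each $x\in\R^d$ satisfies $0<\|x-Y_i\|\le\rho_k(Y_i)$ for at most $\kappa k$ indices $i$. Consequently $\E\rho_k^d\le Ck/N$.
\end{lemma}

H\"older continuity gives $|\pi(y)-p(y)|\le C\,\E_y\rho_k^\gamma$. By Jensen's inequality, $\E\rho_k^\gamma\le(\E\rho_k^d)^{\gamma/d}$. Integrating \eqref{eq:key} against $f_2$ and using \eqref{eq:target}, we get
\[
|\E\widehat J_g-J_g|\le C(k/N)^{\gamma/d}+C/k .
\]

Finally, $\psi$ is Lipschitz, because it varies only between the positive numbers $1$ and $e^{(\alpha-1)U}$. Also $\psi(J_\alpha)=D_\alpha$. Therefore
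\[
|\E\widehat D_\alpha-D_\alpha|\le C\,|\E\widehat J_\alpha-J_\alpha|+C\,\V[\widehat J_\alpha]^{1/2}.
\]
By Theorem~\ref{thm:var} the last term is $O(N^{-1/2})$, and
\[
2N^{-1/2}\le k/N+1/k\le C(k/N)^{\gamma/d}+1/k .
\]
This proves Theorem~\ref{thm:bias}.\hfill$\square$

\section{Examples}\label{sec:ex}

Three examples in dimension one explain where our statements differ from those printed in \cite{nnr}.

The first concerns the truncation level. For $\Lambda>1$, let $(f_1,f_2)$ equal $(\Lambda,1)/(1+\Lambda)$ on $[0,1]$ and $(1,\Lambda)/(1+\Lambda)$ on $[2,3]$, so that $C_U/C_L=\Lambda$. If $\alpha>2$ and $\Lambda$ is large, then $J_\alpha>\Lambda^\alpha/(1+\Lambda)>\Lambda$. Thus $D_\alpha>U_0$, and the estimator truncated at $U_0$ is inconsistent.

The second concerns f-divergences, for which \cite{nnr} uses $\max\{g,g(C_L/C_U)\}$ in place of $g$. Take the smooth, convex and Lipschitz function $g(x)=(x-1)^2/(x+1)$, and let $f_1=f_2$ be nonconstant. The divergence is $0$, while that estimator is at least $g(C_L/C_U)>0$. This is why Remark~\ref{rem:f} uses $g$ itself.

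The third shows that the size of the support must enter the bound. Let $\cM=\bigcup_{j=1}^{2m}[j,j+1/(3m)]$, with $(f_1,f_2)=(2,1)$ for odd $j$ and $(1,2)$ for even $j$. The Lipschitz constants are at most $3/2$, and $D_\alpha>0$ does not depend on $m$. After division by $2m$, both distributions tend to the uniform law on $[0,1]$ as $m\to\infty$. The estimator is bounded, scale invariant and continuous away from ties. So for fixed $N$ and $k$, its mean tends to its mean for two uniform samples, which is near $0$ when $k$ and $N/k$ are large.

\section{Conclusion}

The bias and variance rates of the NNR estimator follow from three elementary facts: deleting a point shifts ranks by at most one, concentric balls are nested, and $k$-NN balls overlap at most $O(k)$ times. The support enters these two bounds only through its diameter, and smoothness enters only through the ratio $f_1/f_2$.

\onecolumn

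\section*{A. Bias Proof}

\begin{pf}{Proof of Lemma~\ref{lem:mean}}
Let $q_j(x)$ be the probability that fewer than $j$ of the $n$ points are strictly closer to $y$ than $x$ is. For a sample $W\in\{X,Y\}$ and a measurable $\varphi:\cM\to[0,1]$, put
\[
a_j:=\E_y\sum_{z\in Q_j\cap W}\varphi(z),\qquad v_j:=\int_{\cM}\varphi\,\lambda_W\,q_j ,
\]
with $Q_0=\emptyset$. Single out one of the $n$ points. Given that it sits at $x$, it belongs to $Q_j$ exactly when fewer than $j$ of the other $n-1$ points are closer to $y$. Those points are independent of it, and deleting one of the $n$ points lowers the number closer than $x$ by $0$ or $1$. So this conditional probability lies between $q_j(x)$ and $q_{j+1}(x)$. Multiply by $\varphi(x)$, integrate against the density of the point, and sum over the points of $W\setminus\{Y_1\}$. This gives $v_j\le a_j\le v_{j+1}$. Since $a_k-1\le a_{k-1}$, it follows that
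\begin{equation}\label{eq:wald}
v_k\le a_k\le v_k+1 .
\end{equation}
Apply \eqref{eq:wald} with $(W,\varphi)=(X,1-p)$ and with $(W,\varphi)=(Y,p)$. The value of $v_k$ is the same in both cases, because $(1-p)\lambda_X=p\lambda_Y$. So the two values of $a_k$ differ by at most $1$. Their difference is $\E_yN_1-k\pi(y)$.
\end{pf}

The next proof uses Bernstein's inequality \cite[Ch.~2]{blm} in the following form. If $\xi$ is a sum of independent Bernoulli variables and $\E\xi\le m$, then $\V[\xi]\le m$ and
\begin{equation}\label{eq:bern}
\Pr(|\xi-\E\xi|\ge t)\le2e^{-t^2/(3m)},\qquad 0\le t\le m .
\end{equation}

\begin{pf}{Proof of Lemma~\ref{lem:conc}}
Choose a deterministic ball $B$ centered at $y$ with $\int_B\lambda=k$. Suppose that it contains $K$ of the $n$ points, $A$ of them from $X$. This set of $K$ points either contains $Q_k$ or is contained in it. Hence $|N_1-A|\le|K-k|$, and
\[
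|N_1-\E_yA|\le|A-\E_yA|+|K-\E_yK| .
\]
Both $A$ and $K$ are sums of independent Bernoulli variables with mean at most $k$. So the right side has $L^2$ norm at most $2\sqrt k$, which gives the variance bound. Next, $\E_yA/k$ is a weighted average of $p$, so $\E_yA/(k+1)\in[2\delta,1-2\delta]$. If $S_1\notin I$, the left side is therefore at least $\delta k$, and one of the two terms on the right is at least $\delta k/2$. Now apply \eqref{eq:bern} with $m=k$.
\end{pf}

\begin{pf}{Proof of Lemma~\ref{lem:cone}}
Cover the unit sphere by $\kappa$ sets of diameter less than $1$. For the indices in question, write $Y_i=x+r_iu_i$ with $\|u_i\|=1$ and $0<r_i\le\rho_k(Y_i)$. Suppose that $k+1$ of the directions $u_i$ lie in one set of the cover, and among these choose $i$ with $r_i$ largest. Each of the other $k$ indices $j$ satisfies
\[
\|Y_i-Y_j\|\le(r_i-r_j)+r_j\|u_i-u_j\|<r_i\le\rho_k(Y_i),
\]
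which contradicts the definition of $\rho_k(Y_i)$. This proves the first claim.

The $M$ balls with centers $Y_i$ and radii $\rho_k(Y_i)$ all lie in one ball of radius $2\operatorname{diam}\cM$, and they cover almost every point at most $\kappa k$ times. Comparing volumes gives $\sum_i\rho_k(Y_i)^d\le\kappa k\,(2\operatorname{diam}\cM)^d$. The $M$ terms have the same expectation, and the second claim follows.
\end{pf}

\section*{B. Ensemble Estimator}

\begin{pf}{Proof of Theorem~\ref{thm:ens}}
For $d=1$ the claim follows from Theorems \ref{thm:bias} and \ref{thm:var} with $\gamma=1$. Let $d\ge2$ and let $N$ be large. Put $h:=N^{-1/(2d)}$, $k:=k(l)$ and $t:=(k/N)^{1/d}$. Both $1/k$ and $k/N$ are $O(h^d)$, and $t^i=l^{i/d}h^i+O(h^d)$. We claim that
\begin{equation}\label{eq:expand}
\pi(y)=p(y)+\sum_{i=1}^{d-1}e_i(y)\,t^i+O\big(h^d+\E_y\rho_k^d\big).
\end{equation}
Here and below, the coefficients of the powers of $t$ are uniformly bounded. They may depend on $N$, but not on $l$. Let $k^*:=\max_lk(l)$, and fix a constant $R$ so large that every ball of radius $Rh$ inside $\cM$ has $\lambda$-mass greater than $2k^*$.

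\emph{Boundary points.} Suppose that $\|y-x_0\|\le Rh$ for some $x_0\in\partial\cM$. Taylor's formula at $x_0$ gives $f_j(z)=f_j(x_0)+O(\|z-x_0\|^d)$ on $\cM$. Hence $|p(z)-p(y)|\le C(h^d+\|z-y\|^d)$, and \eqref{eq:expand} holds with $e_i(y)=0$.

\emph{Interior points.} Otherwise the ball of radius $Rh$ about $y$ lies in $\cM$. For $0\le u\le n$, let $B_u$ be a ball about $y$ of $\lambda$-mass $u$, and put $\Phi(u):=\int_{B_u}\lambda_X$. The function $\Phi$ is $1$-Lipschitz. If $B_u$ has radius $r\le Rh$, then
\[
\Big(\frac uN\Big)^{1/d}=r\Big(\frac1N\int_{\|x\|\le1}\lambda(y+rx)\,dx\Big)^{1/d},
\qquad
\frac{\Phi(u)}u=\frac{\int_{\|x\|\le1}\lambda_X(y+rx)\,dx}{\int_{\|x\|\le1}\lambda(y+rx)\,dx}.
\]
Both right sides have $d$ uniformly bounded derivatives in $r$. For large $N$, the derivative of the first is bounded below by a positive constant. Inverting it, we get
\[
\Phi(u)=u\,H\big((u/N)^{1/d}\big),\qquad 0\le u\le2k^*,
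\]
where $H$ has $d$ uniformly bounded derivatives, does not depend on $l$, and satisfies $H(0)=p(y)$. In particular $\Phi''=O(1/k)$ on $[k/2,2k]$. Outside this interval we have $|u-k|\le2(u-k)^2/k$ and can use the Lipschitz bound. Thus
\begin{equation}\label{eq:phi}
\Phi(u)=\Phi(k)+\Phi'(k)(u-k)+O\big((u-k)^2/k\big),\qquad 0\le u\le n .
\end{equation}

Let $\tau$ be the $\lambda$-mass of the ball of radius $\rho_k$ about $y$. Since $q_k(x)=\Pr_y(\|x-y\|\le\rho_k)$, inequality \eqref{eq:wald} with $\varphi=1$ and $W=X$ gives $\E_yN_1=\E_y\Phi(\tau)+O(1)$. Adding the case $W=Y$ gives $\E_y\tau=k+O(1)$. For $s>0$, the event $\tau>k+s$ forces $B_{k+s}$ to contain fewer than $k$ of the $n$ points, and $\tau<k-s$ forces $B_{k-s}$ to contain at least $k$. By \eqref{eq:bern},
\[
\Pr\nolimits_y(|\tau-k|>s)\le4e^{-s^2/(3(k+s))},\qquad\text{and so}\qquad \E_y(\tau-k)^2=O(k).
\]
Setting $u=\tau$ in \eqref{eq:phi} and taking expectations yields $\E_yN_1=\Phi(k)+O(1)$. By Lemma~\ref{lem:mean}, $\pi(y)=H(t)+O(1/k)$. Taylor's formula for $H$ now gives \eqref{eq:expand}.

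\emph{Cancellation.} For $g(x)=x^\alpha$ the function $G$ is smooth on $I$. Substitute \eqref{eq:expand} into \eqref{eq:key}, expand $G$ about $p(y)$, and integrate against $f_2$. By \eqref{eq:target} and Lemma~\ref{lem:cone},
\[
\E\widehat J_\alpha=J_\alpha+\sum_{i=1}^{d-1}c_i\,t^i+O(h^d).
\]
If $f_1\ne f_2$, then $0<D_\alpha<U$, so $\psi$ is smooth near $J_\alpha$. One more expansion gives
\[
\psi(\E\widehat J_\alpha)=D_\alpha+\sum_{i=1}^{d-1}c_i'\,l^{i/d}h^i+O(h^d),
\]
with $c_i'$ independent of $l$. If $f_1=f_2$, then $\pi=p$, and the same formula holds with $c_i'=0$, by \eqref{eq:target}, \eqref{eq:key} and the Lipschitz property of $\psi$. By that property and Theorem~\ref{thm:var}, $\widehat D_{k(l)}-\psi(\E\widehat J_\alpha)$ has $L^2$ norm $O(N^{-1/2})$. Summing with the weights $w(l)$ removes the terms in $l^{i/d}$. What remains is $D_\alpha$ plus an error of $L^2$ norm $O(h^d)=O(N^{-1/2})$.
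\end{pf}

\section*{C. Variance Proof}

We use the Efron--Stein inequality \cite[Thm.~3.1]{blm} in the following form. If $T$ is a square-integrable function of finitely many independent variables, and for each variable $z$ the function $T^z$ depends only on the others, then $\V[T]\le\sum_z\E(T-T^z)^2$.

\begin{pf}{Proof of Theorem~\ref{thm:var}}
Let $T:=\sum_iG(S_i)=M\widehat J_g$. For $z\in Z$, let $T^z$ be the same sum computed after deleting $z$, with $G$ and $k$ unchanged. (If $k=n$, all remaining points serve as neighbors.) The deletion removes the term of $z$ if $z\in Y$. It changes another count $N_i$ only if $z\in Q_k(Y_i)$, and then by at most $1$. Such a change moves $G(S_i)$ by at most
\[
\Delta_i:=C/k+Ck^b\,\one\{S_i\notin I\}.
\]
Indeed, if $S_i\in I$ and $k\ge2/\delta$, this holds because $G$ is Lipschitz on $[\delta/2,1-\delta/2]$. In the remaining cases it follows from \eqref{eq:growth}. Lemma~\ref{lem:conc} and \eqref{eq:growth} give $\E\Delta_i^2\le C/k^2$ and $\E\,G(S_i)^2\le C$.

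By Lemma~\ref{lem:cone}, each $z$ lies in at most $\kappa k$ of the sets $Q_k(Y_i)$, and each of these sets has $k$ elements. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{z\in Z}(T-T^z)^2
\le2\sum_iG(S_i)^2+2\kappa k\sum_{z\in Z}\ \sum_{i:\,z\in Q_k(Y_i)}\Delta_i^2
=2\sum_iG(S_i)^2+2\kappa k^2\sum_i\Delta_i^2 .
\]
The right side has expectation at most $CM$, so $\V[\widehat J_g]\le C/M=O(1/N)$. Since $\psi$ is Lipschitz, $\V[\widehat D_\alpha]\le C\,\V[\widehat J_\alpha]=O(1/N)$.
\end{pf}

\end{document}
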